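\documentclass[final]{siamltex}

\usepackage{amsmath,amssymb,enumerate}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\C}{{\mathbb{C}}}
\newcommand{\F}{{\mathbb{F}}}
\newcommand{\cP}{{\mathcal{P}}}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dg}{diag}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\im}{im}

\title{Lur'e Equations and Optimal Passive Model Reduction in the Hyperbolic Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of a proper rational passive system by passive systems of lower order in the hyperbolic metric, which measures the error at each frequency relative to the spectral density. The optimal error is characterized exactly by a rank condition on the linear matrix inequality associated with the Lur'e equations. It lies between the first neglected hyperbolic characteristic value and the sum of all neglected ones, and these values are obtained from the extremal solutions of the Lur'e equations. The equations and their even matrix pencil may be singular. At order $2r$, the sum beyond the $r$th value may be divided by $r$, provided that the quotient is small; the threshold and the constant depend only on the number of ports. Scalar examples show that this is sharp up to constants and the doubling of the order, and that the error of positive real balanced truncation can be twice the undivided sum.
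\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{OPTIMAL PASSIVE MODEL REDUCTION}{OPTIMAL PASSIVE MODEL REDUCTION}

\section{Introduction}
Let $\F$ be $\R$ or $\C$, and let $A\in\F^{n,n}$, $B,C^*\in\F^{n,m}$, $D\in\F^{m,m}$ be a minimal realization of $G(s)=D+C(sI-A)^{-1}B$. The system is passive if and only if the {\em Lur'e equations}
\begin{equation}\label{eq:lure}
\begin{aligned}
-A^*X-XA&=K^*K,\\
C^*-XB&=K^*L,\\
R:=D+D^*&=L^*L
\end{aligned}
\end{equation}
have a solution $(X,K,L)$ with $X=X^*>0$ \cite{AV73,Wil72}. There is then a least solution $X_-$ and a greatest solution $X_+$. The square roots $1\geq\pi_1\geq\dots\geq\pi_n>0$ of the eigenvalues of $X_+^{-1}X_-$ are the {\em characteristic values} of $G$. Positive real balanced truncation, a standard method for the reduction of circuit models, discards the states that belong to small characteristic values \cite{DP84,PDS03,RS10}.

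This application is one of the reasons for which {\sc Poloni} and {\sc Reis} \cite{PR11} developed a doubling method for Lur'e equations with singular $R$. They stress that the model often forces this singularity, and that the effect of replacing $R$ by $R+\eps I$ had not been estimated. Here we turn to the problem for which the equations are solved. How well can a passive system, singular or not, be approximated by {\em any} passive system of order $r$, and how much do $X_-$ and $X_+$ reveal about this?

The known estimates in terms of the characteristic values are mainly of two kinds. Those of the first kind go back to the bound for bounded real balanced truncation \cite{OJ88}. They include $\mathcal H_\infty$ estimates \cite{RS10} and the bound $2\sum_{k>r}\pi_k$ in the gap metric \cite{GO13}, see also \cite{DRV20}. They cannot have a converse: multiplication of a stable $G$ by a small positive number makes these errors small and leaves all $\pi_k$ unchanged. Those of the second kind come from stochastic balancing and assume an invertible $R$ \cite{Glo86,Gre88,WS92}. They bound the relative error of a spectral factor, and thus that of the {\em spectral density}
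\[
\Phi(i\omega)=G(i\omega)+G(i\omega)^*,
\]
but do not address the skew-Hermitian part of $G(i\omega)$. More recent structure-preserving methods and their estimates work with spectral factors or with other Gramians \cite{BMS21,BU21}.

We measure the error by the supremum $d(G,\wh G)$ of the hyperbolic distances between $G(i\omega)$ and $\wh G(i\omega)$. If $\Phi(i\omega)$ is invertible, this distance agrees to first order with
\[
\norm{\Phi(i\omega)^{-1/2}\,(G(i\omega)-\wh G(i\omega))\,\Phi(i\omega)^{-1/2}}.
\]
It controls the relative error of $G$ at every frequency. A model at finite distance also retains the singular structure of \eqref{eq:lure}: it has the same $\ker R$, and its spectral density has the same kernel at every frequency. Let $E_r(G)$ be the infimum of $d(G,\wh G)$ over all passive $\wh G$ of order at most $r$, let $G_r$ be the positive real balanced truncation of order $r$, and set $\rho_k=\artanh\pi_k\in(0,\infty]$. We prove the following, with no assumption on $R$, on the rank of $\Phi$, or on poles and zeros on the imaginary axis.
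\begin{enumerate}[(i)]
\item For $0<\delta<\infty$, a passive model of order at most $r$ and error at most $\delta$ exists if and only if the matrix inequality associated with \eqref{eq:lure} has solutions $X_1,X_2$ for which $X_1-\tanh^2(\delta)X_2$ is positive semi-definite and of rank at most $r$. The model is given by an explicit formula in $X_1,X_2$.
\item Each $\rho_k$ is Lipschitz continuous with respect to $d$ with constant one, and
\begin{equation}\label{eq:intro1}
\rho_{r+1}\leq E_r(G)\leq\sum_{k>r}\rho_k,\qquad d(G,G_r)\leq2\sum_{k>r}\rho_k.
\end{equation}
\item There is an absolute constant $c$ such that, for $r\geq1$,
\begin{equation}\label{eq:intro2}
E_{2r}(G)\leq\frac{cm^2}{r}\sum_{k>r}\rho_k\qquad\text{whenever}\qquad\frac1r\sum_{k>r}\rho_k\leq(cm^2)^{-3}.
\end{equation}
\item For any prescribed distinct finite values $\rho_k$, there are scalar systems with $d(G,G_r)=2\sum_{k>r}\rho_k$ whose optimal error $E_r(G)$ is at least $\frac1{r+1}\sum_{k>r}\rho_k$, up to an arbitrarily small amount.
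\end{enumerate}
In particular, if $\rho_k$ decays like $k^{-\alpha}$ with $\alpha>1$, then for fixed $m$ the optimal error is of exact order $r^{-\alpha}$, uniformly in $n>r$, whereas balanced truncation may achieve only $r^{1-\alpha}$. We also find that replacing $R$ by $R+\eps I$ adds only a term linear in $\eps$ to the pointwise error bound of the reduced model.

These results have Euclidean models. For the $\mathcal H_\infty$ norm and the Hankel singular values, \eqref{eq:intro1} corresponds to the bounds of Enns and Glover \cite{Enn84,Glo84}, and (i) to the characterization in \cite{KB93}. Counterparts for the spherical geometry of the $\nu$-gap metric are found in \cite{Vin01,Can01}. The use of hyperbolic geometry for approximation problems in circuit theory is due to Helton \cite{Hel82}. The scalar Euclidean counterpart of (iii) follows from theorems of Pekarskii \cite{Pek88} and Peller \cite{Pel03}. We use Pekarskii's theorem to solve a linearized problem in each step of a nonlinear iteration. The main difficulty is to obtain estimates that do not deteriorate when leading characteristic values approach one, which is what happens near singular Lur'e equations. To our knowledge, (i)--(iv) are new also for invertible $R$.

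Section~\ref{sec:prelim} recalls the required facts on passive systems and introduces the metric. Statement (i) is proved in Section~\ref{sec:solv}, and (ii) in Section~\ref{sec:bounds}, where we also discuss regularization. Section~\ref{sec:iter} contains the iteration that leads to (iii). The examples in (iv) are given in Section~\ref{sec:examples}, and Section~\ref{sec:conc} lists what remains open.

\section{System and Matrix Theoretic Preliminaries}\label{sec:prelim}
We write $\C^+$ for the open right half-plane, $Z^+$ for the Moore--Penrose inverse, and $\sigma_1(Z)\geq\sigma_2(Z)\geq\dots$ for the singular values of a matrix or an operator of finite rank. The operator norm is $\norm{Z}$ and the nuclear norm is $\norm{Z}_1=\sum_k\sigma_k(Z)$. A square matrix $Z$ is {\em accretive} if $Z+Z^*\geq0$. Matrices without rows or columns are allowed. All realizations, including those of approximants, are over the fixed field $\F$. The {\em order} of a rational function is its McMillan degree.

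\begin{definition}
A proper rational $m\times m$ function is called \emph{passive} if it is analytic and accretive in $\C^+$. The set of passive functions of order at most $r$ is denoted by $\cP_r$. We identify a realization $(A,B,C,D)$ with the matrix
\[
M=\begin{bmatrix}-A&-B\\C&D\end{bmatrix}.
\]
A positive definite $X\in\F^{n,n}$ is called a \emph{storage matrix} of $M$ if $\dg(X,I_m)M$ is accretive, that is,
\begin{equation}\label{eq:lmi}
\begin{bmatrix}-A^*X-XA&C^*-XB\\C-B^*X&D+D^*\end{bmatrix}\geq0.
\end{equation}
\end{definition}

\begin{theorem}[\cite{AV73,Wil72,Rei11}]\label{thm:pr}
If a realization has a storage matrix, then $A$ has no eigenvalues in $\C^+$ and the transfer function is passive. Conversely, the storage matrices of a minimal realization of a passive function form a non-empty compact set with a least element $X_-$ and a greatest element $X_+$, both of which solve \eqref{eq:lure}. If in addition $A$ is asymptotically stable, then
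\begin{equation}\label{eq:willems}
x_0^*X_-x_0=\sup\Bigl(-2\RE\int_0^\infty u^*y\,dt\Bigr),\qquad
x_0^*X_+x_0=\inf\,2\RE\int_{-\infty}^0u^*y\,dt,
\end{equation}
taken over the square integrable solutions of $\dot x=Ax+Bu$, $y=Cx+Du$ with $x(0)=x_0$.
\end{theorem}

The map $X\mapsto X^{-1}$ takes the storage matrices of $(A,B,C,D)$ to those of $(A^*,C^*,B^*,D^*)$. In the sign convention of \cite{PR11}, the matrices $-X_-$ and $-X_+^{-1}$ are therefore the maximal solutions of the Lur'e equations and of their dual. We shall also use that a passive function is the sum of an asymptotically stable one and a {\em lossless part} $\sum_jR_j/(s-i\omega_j)$ with $\omega_j\in\R$ and $R_j\geq0$ \cite{AV73}.

The characteristic values $\pi_k=\pi_k(G)$ do not depend on the minimal realization. We set $\pi_k=0$ for $k>n$ and call $\rho_k=\artanh\pi_k$ the {\em hyperbolic characteristic values}. For $t>0$, the number of positive eigenvalues of $X_--t^2X_+$ is the number of $\pi_k$ that exceed $t$. Any storage matrices $X_1,X_2$ of a minimal realization satisfy $X_1-t^2X_2\geq X_--t^2X_+$. Hence
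\begin{equation}\label{eq:minimax}
X_1-t^2X_2\text{ has at most $r$ positive eigenvalues}\quad\Longrightarrow\quad\pi_{r+1}\leq t.
\end{equation}

Next we write the classical hyperbolic distance on the matrix half-plane, see \cite{Hel82}, in a form that involves no inverses.

\begin{definition}
Let $Z_1,Z_2\in\C^{m,m}$ be accretive and $\Phi_j=Z_j+Z_j^*$. The \emph{hyperbolic distance} $d(Z_1,Z_2)$ is the least $\delta\geq0$ with
\begin{equation}\label{eq:dist}
\begin{bmatrix}\cosh(\delta)\,\Phi_1&Z_1^*+Z_2\\Z_1+Z_2^*&\cosh(\delta)\,\Phi_2\end{bmatrix}\geq0.
\end{equation}
The \emph{relative error} $\eta(Z_1,Z_2)$ is the least $\eta\geq0$ with
\[
|v^*(Z_2-Z_1)w|\leq\eta\,(v^*\Phi_1v)^{1/2}(w^*\Phi_1w)^{1/2}\quad\text{for all }v,w\in\C^m.
\]
Either quantity is $\infty$ if no such number exists.
\end{definition}

The distance does not increase if the same accretive $Z_0$ is added to $Z_1$ and $Z_2$, since this adds a positive semi-definite matrix in \eqref{eq:dist}. For invertible $Z_1,Z_2$, a congruence with $\dg(Z_1^{-1},Z_2^{-1})$ shows that $d(Z_1^{-1},Z_2^{-1})=d(Z_1,Z_2)$. Thus an error measured by $d$ is not amplified by series or parallel connection with a passive network.

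\begin{lemma}\label{lem:metric}
The function $d$ is a metric with values in $[0,\infty]$. With $\delta=d(Z_1,Z_2)$,
\begin{equation}\label{eq:eta}
\tfrac12(1-e^{-2\delta})\leq\eta(Z_1,Z_2)\leq\tfrac12(e^{2\delta}-1).
\end{equation}
If $\delta<\infty$, then $e^{-2\delta}\Phi_1\leq\Phi_2\leq e^{2\delta}\Phi_1$.
\end{lemma}
\begin{proof}
Symmetry is clear. As $\eps\downarrow0$, the numbers $d(Z_1+\eps I,Z_2+\eps I)$ and $\eta(Z_1+\eps I,Z_2+\eps I)$ increase to $d(Z_1,Z_2)$ and $\eta(Z_1,Z_2)$, because the defining conditions are closed. It is therefore enough to prove the inequalities when all $\Phi_j$ are positive definite. Put
\[
\mathcal C_{jk}=\Phi_j^{-1/2}(Z_j^*+Z_k)\Phi_k^{-1/2},\qquad
\mathcal S_{jk}=\Phi_j^{-1/2}(Z_k-Z_j)\Phi_k^{-1/2}.
\]
Inserting $Z_j^*+Z_k=\Phi_j+(Z_k-Z_j)$ gives
\begin{equation}\label{eq:addition}
\mathcal C_{jk}^*\mathcal C_{jl}-\mathcal S_{jk}^*\mathcal S_{jl}=\mathcal C_{kl}.
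\end{equation}
Since $\mathcal C_{kk}=I$, the case $l=k$ and \eqref{eq:dist} yield
\begin{equation}\label{eq:sinh}
\norm{\mathcal C_{jk}}=\cosh d(Z_j,Z_k),\qquad\norm{\mathcal S_{jk}}=\sinh d(Z_j,Z_k).
\end{equation}
Taking norms in \eqref{eq:addition} and using the addition formula for $\cosh$, we obtain the triangle inequality.

For $v\neq0$ and $\phi_j=v^*\Phi_jv$, \eqref{eq:sinh} gives $|\phi_2-\phi_1|\leq2\sinh(\delta)\sqrt{\phi_1\phi_2}$, that is, $e^{-2\delta}\leq\phi_2/\phi_1\leq e^{2\delta}$. Consequently $\eta=\norm{\mathcal S_{12}\Phi_2^{1/2}\Phi_1^{-1/2}}$ lies between $e^{-\delta}\sinh\delta$ and $e^{\delta}\sinh\delta$, which is \eqref{eq:eta}. Finally, \eqref{eq:eta} shows that $\delta=0$ if and only if $Z_1=Z_2$.
\end{proof}

For passive $G,\wh G$ we set
\[
d(G,\wh G)=\sup_{\omega}d(G(i\omega),\wh G(i\omega)),\qquad E_r(G)=\inf_{\wh G\in\cP_r}d(G,\wh G),
\]
where $\omega\in\R$ and poles are omitted. Omitting finitely many further frequencies does not change the supremum, so this is again a metric. By \eqref{eq:eta}, $d(G,\wh G)\leq\delta<\infty$ implies
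\begin{equation}\label{eq:pointwise}
\norm{G(i\omega)-\wh G(i\omega)}\leq\tfrac12(e^{2\delta}-1)\norm{\Phi(i\omega)}\leq(e^{2\delta}-1)\norm{G(i\omega)}.
\end{equation}
In this case the two spectral densities have the same kernel at every frequency, including $\omega=\infty$.

\section{Solvability of the approximation problem}\label{sec:solv}
In this section $0<\delta<\infty$, and
\[
\tau=\tanh\delta,\qquad\kappa=1/\cosh\delta,\qquad\text{so that}\quad\tau^2+\kappa^2=1.
\]
Let $M,\wh M$ be realizations of $G,\wh G$. A positive definite matrix over $\F$ of the form
\begin{equation}\label{eq:P}
P=\begin{bmatrix}P_{11}&P_{12}\\P_{12}^*&P_{22}\end{bmatrix}
=\begin{bmatrix}\dg(X_{11},I_m)&\dg(X_{12},\kappa I_m)\\\dg(X_{12}^*,\kappa I_m)&\dg(X_{22},I_m)\end{bmatrix}
\end{equation}
will be called a {\em $\delta$-coupling} if $P\dg(M,\wh M)$ is accretive.

\begin{lemma}\label{lem:coupling}
If a $\delta$-coupling exists, then $G$ and $\wh G$ are passive, $d(G,\wh G)\leq\delta$, and $d(G(s),\wh G(s))\leq\delta$ for all $s\in\C^+$. Conversely, minimal realizations of passive functions with $d(G,\wh G)\leq\delta$ have a $\delta$-coupling.
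\end{lemma}
\begin{proof}
Consider
\[
H=T\dg(G,\wh G),\qquad T=\begin{bmatrix}I_m&\kappa I_m\\\kappa I_m&I_m\end{bmatrix}>0.
\]
The matrix $H(s)+H(s)^*$ is $\kappa$ times the matrix in \eqref{eq:dist} with $Z_1=G(s)$ and $Z_2=\wh G(s)$. A realization of $H$ is obtained from the direct sum of the two given ones by multiplying the output by $T$. It is minimal if the given ones are. After a permutation of rows and columns, its inequality \eqref{eq:lmi} states that $P\dg(M,\wh M)$ is accretive. Thus the $\delta$-couplings correspond to its storage matrices, and the first assertion follows from Theorem~\ref{thm:pr} and continuity.

For the converse we have to show that $H$ is passive. We know that it is accretive on the imaginary axis. A lossless part is skew-Hermitian there, so $\Phi$ is bounded. By \eqref{eq:pointwise}, $G-\wh G$ is bounded on the axis, and hence $G$ and $\wh G$ have the same lossless part $G_0$. The function $H_0=T\dg(G_0,G_0)$ has positive semi-definite residues, so it is passive and skew-Hermitian on the axis. The function $H-H_0$ is proper, asymptotically stable and accretive on the axis, and is passive by the Poisson formula.
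\end{proof}

We need one more observation. If $P$ is any positive definite matrix for which $P\dg(M,\wh M)$ is accretive, then
\begin{equation}\label{eq:schur}
P_{11}M\quad\text{and}\quad(P_{11}-P_{12}P_{22}^{-1}P_{12}^*)M\quad\text{are accretive.}
\end{equation}
This follows by evaluating the quadratic form at $(\xi,0)$ and at $(\xi,-P_{22}^{-1}P_{12}^*\xi)$. The same holds for $\wh M$ with the roles of the blocks exchanged.

\begin{theorem}\label{thm:char}
Let $M$ be a minimal realization of a passive function $G$, let $r\geq0$ and $0<\delta<\infty$. The following are equivalent.
\begin{enumerate}[(a)]
\item There exists $\wh G\in\cP_r$ with $d(G,\wh G)\leq\delta$.
\item There exist storage matrices $X_1,X_2$ of $M$ with
\begin{equation}\label{eq:rank}
X_1-\tau^2X_2\geq0,\qquad\rk(X_1-\tau^2X_2)\leq r.
\end{equation}
\end{enumerate}
The implication from (b) to (a) holds without minimality. Moreover, $\wh G$ can then be chosen to have a realization with $\rk(X_1-\tau^2X_2)$ states and with storage matrices $\wh X_1,\wh X_2$ such that the eigenvalues of $\wh X_2^{-1}\wh X_1$ are those eigenvalues of $X_2^{-1}X_1$ that exceed $\tau^2$, with the same multiplicities.
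\end{theorem}
\begin{proof}
Assume (a), and take a $\delta$-coupling with a minimal realization of $\wh G$. By \eqref{eq:schur} and $1-\kappa^2=\tau^2$, the matrices
\[
X_1=X_{11},\qquad X_2=\tau^{-2}(X_{11}-X_{12}X_{22}^{-1}X_{12}^*)
\]
are storage matrices of $M$. They satisfy \eqref{eq:rank}, since $X_{22}$ has size at most $r$.

Assume (b). Write $X_1-\tau^2X_2=N_0^*N_0$ with $N_0$ of full row rank, and put
\[
N=\dg(N_0,\kappa I_m),\qquad P_1=\dg(X_1,I_m),\qquad P_2=P_1-N^*N=\tau^2\dg(X_2,I_m).
\]
Then $\Psi_j:=P_jM+M^*P_j\geq0$ for $j=1,2$, and
\[
P=\begin{bmatrix}P_1&N^*\\N&I\end{bmatrix}
\]
is positive definite and of the form \eqref{eq:P}. It is a $\delta$-coupling if $\wh M$ is chosen so that
\begin{equation}\label{eq:form}
2\RE\bigl(\xi^*P_1M\xi+\zeta^*NM\xi+(N\xi+\zeta)^*\wh M\zeta\bigr)\geq0\quad\text{for all }\xi,\zeta.
\end{equation}
Let the columns of $V$ be a basis of $\ker N$, and make the invertible substitution
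\[
\xi=Vv_0+N^+(v_1+v_2),\qquad\zeta=-v_2,\qquad\text{so that}\quad N\xi+\zeta=v_1.
\]
Denote the Hermitian matrix of the form \eqref{eq:form} in the new variables by $Q=[Q_{jk}]_{j,k=0}^2$. The form equals $\xi^*\Psi_1\xi$ if $v_2=0$, and $\xi^*\Psi_2\xi$ if $v_1=0$. Hence the principal submatrices of $Q$ with block indices $\{0,1\}$ and $\{0,2\}$ are positive semi-definite. In particular, $\im Q_{01}$ and $\im Q_{02}$ lie in $\im Q_{00}$.

The unknown $\wh M$ occurs only in the term $-2\RE v_1^*\wh Mv_2$. We may therefore choose it so that $Q_{12}=Q_{10}Q_{00}^+Q_{02}$, which amounts to
\begin{equation}\label{eq:Mhat}
\wh M=(N^+)^*\bigl(\Psi_1N^+-M^*N^*-\Psi_1V(V^*\Psi_1V)^+V^*\Psi_2N^+\bigr).
\end{equation}
The generalized Schur complement of $Q_{00}$ in $Q$ is then block diagonal with positive semi-definite blocks. Thus $Q\geq0$, and Lemma~\ref{lem:coupling} gives (a).

By the counterpart of \eqref{eq:schur}, $\wh X_1=I$ and $\wh X_2=\tau^{-2}(I-N_0X_1^{-1}N_0^*)$ are storage matrices of $\wh M$. The eigenvalues of $N_0X_1^{-1}N_0^*$ are the nonzero eigenvalues of $X_1^{-1}N_0^*N_0=I-\tau^2X_1^{-1}X_2$. These are the numbers $1-\tau^2/\lambda$, where $\lambda>\tau^2$ is an eigenvalue of $X_2^{-1}X_1$. So the eigenvalues of $\wh X_2^{-1}$ are the numbers $\lambda$.
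\end{proof}

The storage matrices of a minimal realization form a compact set and \eqref{eq:rank} is a closed condition. The infimum $E_r(G)$ is therefore attained whenever $0<E_r(G)<\infty$.

\section{Error bounds from the extremal solutions}\label{sec:bounds}
A prime on a sum indicates that repeated values are counted only once.

\begin{theorem}\label{thm:twosided}
For every passive $G$ and every $r\geq0$,
\[
\rho_{r+1}\leq E_r(G)\leq\sideset{}{'}\sum_{k>r}\rho_k.
\]
In particular, $E_{n-1}(G)=\rho_n$ if $G$ has order $n\geq1$, and the least order of a passive function at finite distance from $G$ is $\dim\ker(X_+-X_-)$.
\end{theorem}
\begin{proof}
If $E_r(G)<\delta<\infty$, then Theorem~\ref{thm:char} and \eqref{eq:minimax} give $\pi_{r+1}\leq\tanh\delta$. This is the lower bound.

For the upper bound we may assume $r<n$ and $\pi_{r+1}<1$. Apply Theorem~\ref{thm:char} with $X_1=X_-$, $X_2=X_+$ and $\tau=\pi_n$. It yields a function at distance at most $\rho_n$ from $G$, together with a realization and two storage matrices for which the eigenvalues of $\wh X_2^{-1}\wh X_1$ are the $\pi_k^2$ with $\pi_k>\pi_n$. Minimality is not required, so the step can be repeated with the smallest remaining value until at most $r$ states are left. The triangle inequality gives the bound. The last assertion holds because $\dim\ker(X_+-X_-)$ is the number of $\pi_k$ equal to one.
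\end{proof}

The lower bound is a special case of a perturbation result. Solutions of singular Lur'e equations can be very sensitive to normwise perturbations of the data \cite[Section~8]{PR11}. With respect to $d$, the characteristic values are perfectly conditioned.

\begin{theorem}\label{thm:lipschitz}
For passive $G,\wh G$ of arbitrary orders and all $k\geq1$,
\[
\rho_k(G)\leq\rho_k(\wh G)+d(G,\wh G).
\]
\end{theorem}
\begin{proof}
Assume that the right-hand side is finite. Let $d(G,\wh G)<\delta<\infty$, $\tau=\tanh\delta$ and $\pi_k(\wh G)<t<1$, and take a $\delta$-coupling $P$ of minimal realizations. If $\beta>0$ and $\wh X$ is a storage matrix of $\wh M$, then adding $\beta\dg(\wh X,I_m)$ to $P_{22}$ keeps $P\dg(M,\wh M)$ accretive. By \eqref{eq:schur},
\[
X_{11}-X_{12}(X_{22}+\beta\wh X)^{-1}X_{12}^*=\frac{\tau^2+\beta}{1+\beta}\,X
\]
for a storage matrix $X$ of $M$. Let $X_1$ and $X_2$ be obtained from $(\beta,\wh X)=(\tau/t,\wh X_-)$ and $(\tau t,\wh X_+)$, respectively. With $\vartheta=(\tau+t)/(1+\tau t)$, the scalar factors are $\tau/\vartheta$ and $\tau\vartheta$. Hence
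\[
\frac{\tau}{\vartheta}(X_1-\vartheta^2X_2)=X_{12}(Y_2^{-1}-Y_1^{-1})X_{12}^*,\qquad Y_1=X_{22}+\frac\tau t\wh X_-,\quad Y_2=X_{22}+\tau t\wh X_+.
\]
The matrix $Y_1-Y_2=(\tau/t)(\wh X_--t^2\wh X_+)$ has at most $k-1$ positive eigenvalues. By simultaneous diagonalization of $Y_1$ and $Y_2$, so has $Y_2^{-1}-Y_1^{-1}$, and therefore also $X_1-\vartheta^2X_2$. Now \eqref{eq:minimax} gives $\pi_k(G)\leq\vartheta=\tanh(\delta+\artanh t)$. Let $\delta$ and $t$ decrease to their lower bounds.
\end{proof}

We turn to balanced truncation. Choose a minimal realization with $X_-=X_+^{-1}=\dg(\pi_1,\dots,\pi_n)$, and let $G_r$ be the transfer function obtained by deleting all but the first $r$ states. The proof below uses the sum and the difference of the two state vectors, a device known from Lyapunov balancing, see e.g.\ \cite{SR04}. Here the two systems are driven by independent inputs.

\begin{theorem}\label{thm:bt}
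For every passive $G$ of order $n$ and $0\leq r\leq n$, we have $G_r\in\cP_r$ and
\[
d(G,G_r)\leq2\sideset{}{'}\sum_{k>r}\rho_k.
\]
\end{theorem}
\begin{proof}
If a diagonal matrix and its inverse are storage matrices, then their leading parts are storage matrices of every truncation, as one sees from a principal submatrix of \eqref{eq:lmi}. So $G_r$ is passive. By the triangle inequality, it remains to treat a single step. Let a realization, not necessarily minimal, have the storage matrices $\Pi=\dg(\Pi_1,tI)$ and $\Pi^{-1}$ with $0<t<1$. Partition it accordingly, and let $\wh G$ be realized by $(A_{11},B_1,C_1,D)$.

For $s\in\C^+$ and $u,\hat u\in\C^m$, put
\[
x=\begin{bmatrix}x_1\\x_2\end{bmatrix}=(sI-A)^{-1}Bu,\qquad\hat x=(sI-A_{11})^{-1}B_1\hat u,\qquad z=A_{21}\hat x+B_2\hat u,
\]
and $y=G(s)u$, $\hat y=\wh G(s)\hat u$. The vectors $x_\pm=(x_1\pm\hat x,x_2)$ satisfy
\[
Ax_\pm+B(u\pm\hat u)=sx_\pm\pm\begin{bmatrix}0\\z\end{bmatrix},\qquad Cx_\pm+D(u\pm\hat u)=y\pm\hat y.
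\]
Evaluate \eqref{eq:lmi} with $X=\Pi$ at $(x_+,u+\hat u)$, and with $X=\Pi^{-1}$ at $(x_-,u-\hat u)$. Writing $\alpha=\RE(u^*y+\hat u^*\hat y)$ and $\beta=\RE(u^*\hat y+\hat u^*y)$, and using $\RE s>0$, we get
\[
\alpha+\beta\geq t\RE x_2^*z,\qquad\alpha-\beta\geq-t^{-1}\RE x_2^*z.
\]
Hence $(1+t^2)\alpha+(1-t^2)\beta\geq0$. The quadratic form of \eqref{eq:dist} at $(u,\hat u)$ is $2(\alpha\cosh\delta+\beta)$, and $(1+t^2)/(1-t^2)=\cosh(2\artanh t)$. Thus $d(G(s),\wh G(s))\leq2\artanh t$, and this extends to the imaginary axis by continuity.
\end{proof}

For model reduction, one can now do without an estimate of the error that regularization causes in $X_\pm$.

\begin{corollary}\label{cor:reg}
Let $G$ be passive of order $n\geq r$ with $\delta:=2\sum_{k>r}\rho_k(G)<\infty$, and let $\eps>0$. Let $\wh G$ be the balanced truncation with $r$ states of $G+\frac\eps2I$, whose Lur'e equations have $R+\eps I$ in place of $R$. Then $\wh G$ is passive and, outside the poles,
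\[
\norm{G(i\omega)-\wh G(i\omega)}\leq\tfrac12(e^{2\delta}-1)\norm{\Phi(i\omega)}+\tfrac12e^{2\delta}\eps.
\]
\end{corollary}
\begin{proof}
Every storage matrix for $G$ is one for $G+\frac\eps2I$. By \eqref{eq:minimax}, the characteristic values do not increase. Apply Theorem~\ref{thm:bt} and \eqref{eq:pointwise} to $G+\frac\eps2I$, and add $\eps/2$.
\end{proof}

\section{A correction iteration}\label{sec:iter}
When the characteristic values decay slowly, the two bounds in Theorem~\ref{thm:twosided} are far apart. In this section we gain a factor $r$ in the upper bound. We do not remove states one after another. Instead, we apply a sequence of small corrections to $G$ that drive the sum of the characteristic values beyond the $2r$th to zero. The order may grow during this process, and states are removed only at the end.

We call $G$ {\em strictly passive} if it is asymptotically stable and $\Phi(i\omega)>0$ for all $\omega\in\R\cup\{\infty\}$. By the Cayley transform $s=(1-z)/(1+z)$, we regard such functions as functions on the unit disc. This preserves the order and the field of coefficients. A rational function of $z$ over $\F$ is called {\em stable} if it has no poles in the closed disc, and $\norm{\cdot}_\infty$ is the supremum norm on the circle.

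Split the space $L^2$ of $\C^m$-valued functions on the circle into the Hardy space $H_+$ and its orthogonal complement $H_-$. The operator of multiplication by a bounded matrix function $S$ is written as
\[
\begin{bmatrix}S_{++}&S_{+-}\\S_{-+}&S_{--}\end{bmatrix}\quad\text{on }H_+\oplus H_-.
\]
If $S$ is stable, then $S_{-+}=0$, and the rank of the Hankel operator $S_{+-}$ is the order of $S$. We use three known results.

\begin{theorem}\label{thm:known}
\begin{enumerate}[(a)]
\item {\rm\cite{You61}} If $G$ is strictly passive, then $\Phi=W^*W=VV^*$ on the circle for square functions $W,V$ such that $W^{\pm1}$ and $V^{\pm1}$ are stable.
\item {\rm\cite{Glo84}} For stable $S$ and $q\geq0$, there is a stable $S_0$ of order at most $q$ with $\norm{(S-S_0)_{+-}}=\sigma_{q+1}(S_{+-})$.
\item {\rm\cite{Pek88}} There is an absolute constant $c_0\geq1$ such that, for each stable scalar $f$ and each $\ell\geq0$, some stable $g$ of order at most $\ell$ satisfies
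\[
\norm{f-g}_\infty\leq\frac{c_0}{\ell+1}\norm{f'}_{L^1},\qquad\norm{f'}_{L^1}=\frac1{2\pi}\int_{|z|=1}|f'(z)|\,|dz|.
\]
\end{enumerate}
\end{theorem}

Pekarskii's estimate (c) is usually stated for complex coefficients and $\ell\geq1$. For $\ell=0$ one takes $g=f(1)$. For $\F=\R$ one takes $\frac12(g(z)+\overline{g(\overline z)})$ with $g$ of order at most $\lfloor\ell/2\rfloor$. Both changes affect only $c_0$. From now on
\[
\Lambda=8c_0m^2.
\]

\begin{lemma}\label{lem:linear}
Let $S$ be a stable $m\times m$ function, let $0\leq\ell<q$ be integers, and let $\nu=\sum_{k>q}\sigma_k(S_{+-})$. There is a stable $\wh S$ of order at most $q+2\ell$ with
\[
\norm{S-\wh S}_\infty\leq\frac{\Lambda q\nu}{(\ell+1)^2}.
\]
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:known}(b), $S=S_0+f$, where $S_0$ has order at most $q+\ell$ and $\norm{f_{+-}}=\sigma_{q+\ell+1}(S_{+-})\leq\nu/(\ell+1)$. Since $\sigma_{k+q+\ell}(f_{+-})\leq\sigma_k(S_{+-})$, we have
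\begin{equation}\label{eq:nuclear}
\norm{f_{+-}}_1\leq(2q+\ell)\frac{\nu}{\ell+1}+\nu\leq\frac{4q\nu}{\ell+1}.
\end{equation}
We may assume that $f$ is not constant. Take a minimal realization $f(z)=f(0)+zC_f(I-zA_f)^{-1}B_f$ whose two Gramians are equal. Their trace is $\norm{f_{+-}}_1$. As $f'(z)=C_f(I-zA_f)^{-1}\cdot(I-zA_f)^{-1}B_f$, the Cauchy--Schwarz inequality and Parseval's identity bound the mean of the Frobenius norm of $f'$ over the circle by this trace. For the entries $f_{jk}$ of $f$ we obtain
\[
w:=\sum_{j,k}w_{jk}\leq m\norm{f_{+-}}_1,\qquad w_{jk}:=\norm{f_{jk}'}_{L^1}.
\]
Apply Theorem~\ref{thm:known}(c) to $f_{jk}$ with the order $\ell_{jk}=\lfloor(\ell+\frac12)w_{jk}/w\rfloor$. These orders add up to at most $\ell$, and $\ell_{jk}+1\geq(\ell+1)w_{jk}/(2w)$. So we get a matrix function $g$ of order at most $\ell$ such that each entry of $f-g$ is bounded by $2c_0w/(\ell+1)$. Then $\norm{f-g}_\infty\leq2c_0m^2\norm{f_{+-}}_1/(\ell+1)$, and by \eqref{eq:nuclear} we can take $\wh S=S_0+g$.
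\end{proof}

The next lemma is the well-known interpretation of the characteristic values as canonical correlations between past and future \cite{DP84,JH85}. We include the short argument.

\begin{lemma}\label{lem:cancor}
If $G$ is strictly passive, then $\pi_k(G)=\sigma_k(\Phi_{++}^{-1/2}\Phi_{+-}\Phi_{--}^{-1/2})$ for all $k$.
\end{lemma}
\begin{proof}
The Laplace and Cayley transforms identify $H_+$ and $H_-$ unitarily with the square integrable signals on $(0,\infty)$ and $(-\infty,0)$. Then $\Phi_{+-}=G_{+-}=\mathcal O\mathcal R$, where $\mathcal R$ maps a past input to the state $x(0)$ of a minimal realization and $\mathcal O$ maps $x(0)$ to the free output. By \eqref{eq:willems},
\begin{align*}
x_0^*X_-x_0&=\sup_u\bigl(-2\RE\langle\mathcal Ox_0,u\rangle-\langle\Phi_{++}u,u\rangle\bigr),\\
x_0^*X_+x_0&=\inf\{\langle\Phi_{--}u,u\rangle:\mathcal Ru=x_0\}.
\end{align*}
Hence $X_-=\mathcal O^*\Phi_{++}^{-1}\mathcal O$ and $X_+^{-1}=\mathcal R\Phi_{--}^{-1}\mathcal R^*$. The squared nonzero singular values in question are thus the eigenvalues of $X_+^{-1}X_-$.
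\end{proof}

By polar decomposition, these singular values do not change when the operator $\Phi$ undergoes a congruence that is block diagonal with respect to $H_+\oplus H_-$. We come to the correction step. Its constants do not depend on the size of $\pi_1,\dots,\pi_q$, and no gap between $\pi_q$ and $\pi_{q+1}$ is required.

\begin{lemma}\label{lem:step}
Let $G$ be strictly passive, let $0\leq\ell<q$ be integers, let $0<\gamma\leq\frac14$, and assume that
\[
\nu:=\sum_{k>q}\pi_k(G)\leq\frac{(\ell+1)^2}{\Lambda q}\,\gamma.
\]
Then there is a strictly passive $\wh G$ with
\[
d(G,\wh G)\leq2\gamma,\qquad\sum_{k>q+2\ell}\pi_k(\wh G)\leq12\,q\,\gamma^{3/2}.
\]
\end{lemma}
\begin{proof}
{\em Step 1: normalization.} With the factors from Theorem~\ref{thm:known}(a), the function
\[
U=W^{-*}V=WV^{-*}
\]
is unitary on the circle. Multiplication by $W^{-1}$ is an automorphism of $H_+$, and multiplication by $V^{-*}$ is one of $H_-$. The corresponding block diagonal congruence turns the diagonal blocks of $\Phi$ into identities, and $\Phi_{+-}$ into $\Gamma:=U_{+-}$. Thus $\pi_k(G)=\sigma_k(\Gamma)$. Unitarity of $U$ gives
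\begin{equation}\label{eq:unitary}
\begin{aligned}
U_{++}U_{++}^*&=I-\Gamma\Gamma^*,&\qquad U_{++}^*U_{++}&=I-U_{-+}^*U_{-+},\\
U_{--}^*U_{--}&=I-\Gamma^*\Gamma,&U_{++}U_{-+}^*&=-\Gamma U_{--}^*,
\end{aligned}
\end{equation}
where the star denotes the adjoint of the block. The operator $U_{++}=(W^{-*})_{++}V_{++}$ is invertible. The first row of \eqref{eq:unitary} therefore shows that $\norm\Gamma<1$, and that $\Gamma\Gamma^*$ and $U_{-+}^*U_{-+}$ are unitarily equivalent.

{\em Step 2: the correction.} Let $S$ be the sum of the terms of non-negative index in the Fourier series of the function $-U^*$. Then $S$ is stable and $S_{+-}=-U_{-+}^*$, so $\sigma_k(S_{+-})=\pi_k(G)$. Lemma~\ref{lem:linear} provides a stable $\wh S$ of order at most $q+2\ell$ such that $F=S-\wh S$ satisfies $\norm F_\infty\leq\gamma$. Define
\[
\wh G=G-VFW,\qquad\wh\Phi=\wh G+\wh G^*.
\]
On the circle, $|v^*VFWw|\leq\gamma(v^*\Phi v)^{1/2}(w^*\Phi w)^{1/2}$. Hence $\wh\Phi\geq(1-2\gamma)\Phi\geq\frac12\Phi$, and $\wh G$ is strictly passive. By \eqref{eq:eta}, $d(G,\wh G)\leq-\frac12\log(1-2\gamma)\leq2\gamma$.

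Apply the congruence from Step 1 to $\wh\Phi$. The resulting diagonal blocks are at least $\frac12I$. Since $W^{-*}\wh\Phi V^{-*}=U-UFU-F^*$ and $F_{-+}=0$, the upper right block becomes $Y=\Gamma-(UFU)_{+-}$. By Lemma~\ref{lem:cancor},
\begin{equation}\label{eq:piY}
\pi_k(\wh G)\leq2\sigma_k(Y),\qquad\text{and}\qquad\norm{Y-\Gamma}\leq\gamma.
\end{equation}

{\em Step 3: an operator of low rank.} Put $\Delta_+=(I-\Gamma\Gamma^*)^{1/2}$ and $\Delta_-=(I-\Gamma^*\Gamma)^{1/2}$. These operators are invertible and satisfy $\Delta_+\Gamma=\Gamma\Delta_-$. By \eqref{eq:unitary}, the operators $J_+=\Delta_+^{-1}U_{++}$ and $J_-=U_{--}\Delta_-^{-1}$ have norm one, and
\[
J_+S_{+-}J_-=\Delta_+^{-1}\Gamma U_{--}^*U_{--}\Delta_-^{-1}=\Gamma.
\]
With $F_0=J_+F_{+-}J_-$, the operator $Z=\Gamma-F_0=J_+\wh S_{+-}J_-$ therefore satisfies
\begin{equation}\label{eq:Z}
\rk Z\leq q+2\ell,\qquad\norm{Z-\Gamma}=\norm{F_0}\leq\gamma.
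\end{equation}
Block multiplication gives $(UFU)_{+-}=U_{++}F_{++}\Gamma+U_{++}F_{+-}U_{--}+\Gamma F_{--}U_{--}$, and so
\begin{equation}\label{eq:YZ}
Y-Z=(F_0-\Delta_+F_0\Delta_-)-U_{++}F_{++}\Gamma-\Gamma F_{--}U_{--}.
\end{equation}

{\em Step 4: elimination of the large singular values.} Let $\theta=\sqrt\gamma\geq2\gamma$, and let $p$ be the number of singular values of $\Gamma$ that exceed $\theta$. Split $H_+$ and $H_-$ into the span of the corresponding singular vectors and its orthogonal complement, and index the blocks by $1,2$. Then $\Gamma=\dg(\Gamma_1,\Gamma_2)$, the operators $\Delta_\pm$ are block diagonal, and
\begin{equation}\label{eq:count}
p\theta+\norm{\Gamma_2}_1=\sum_k\min\{\pi_k(G),\theta\}\leq q\theta+\nu\leq\tfrac32q\theta,
\end{equation}
because $\nu\leq q\gamma$.

We have $F_0-\Delta_+F_0\Delta_-=(I-\Delta_+)F_0+\Delta_+F_0(I-\Delta_-)$. Moreover, $\norm{(I-\Delta_\pm)_{22}}_1\leq\norm{\Gamma_2}_1$, since $1-\sqrt{1-x^2}\leq x$ on $[0,1]$. Thus \eqref{eq:YZ} implies
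\[
\norm{Y_{22}-Z_{22}}_1\leq4\gamma\norm{\Gamma_2}_1.
\]
By \eqref{eq:piY} and \eqref{eq:Z}, the $p\times p$ blocks $Y_{11}$ and $Z_{11}$ have inverses of norm at most $2/\theta$, and the off-diagonal blocks of $Y$ and $Z$ have norm at most $\gamma$. So each of $Y_{21}Y_{11}^{-1}Y_{12}$ and $Z_{21}Z_{11}^{-1}Z_{12}$ has nuclear norm at most $2p\gamma^2/\theta=2\gamma p\theta$. (For $p=0$ these terms vanish.) By \eqref{eq:count}, the difference of the two Schur complements,
\[
\Xi=(Y_{22}-Y_{21}Y_{11}^{-1}Y_{12})-(Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}),
\]
satisfies $\norm\Xi_1\leq4\gamma(\norm{\Gamma_2}_1+p\theta)\leq6q\gamma^{3/2}$.

The operator $Y-\dg(0,\Xi)$ has an invertible leading block of size $p$ and the same Schur complement as $Z$. It therefore has the same rank as $Z$. Consequently $\sum_{k>q+2\ell}\sigma_k(Y)\leq\norm\Xi_1$, and \eqref{eq:piY} completes the proof.
\end{proof}

\begin{theorem}\label{thm:mean}
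There is an absolute constant $c$ with the following property. If $G$ is a passive $m\times m$ function, $r\geq1$, and
\[
\mu:=\frac1r\sum_{k>r}\rho_k(G)\leq(cm^2)^{-3},
\]
then $E_{2r}(G)\leq cm^2\mu$.
\end{theorem}
\begin{proof}
Take $c=2^{16}c_0$, so that $cm^2=2^{13}\Lambda$. We may assume $\mu>0$.

First let $G^{(0)}$ be any strictly passive function with $\sum_{k>r}\pi_k(G^{(0)})\leq r\mu$. For $j\geq0$ set
\[
\ell_j=\lfloor2^{-j-2}r\rfloor,\qquad q_0=r,\quad q_{j+1}=q_j+2\ell_j,\qquad\gamma_j=16^{-j}\cdot32\Lambda\mu.
\]
Then $\ell_j<r\leq q_j\leq2r$ and $\sqrt{\gamma_0}\leq2^{-17}/\Lambda$. We construct strictly passive functions $G^{(j)}$ with $d(G^{(j)},G^{(j+1)})\leq2\gamma_j$ and
\begin{equation}\label{eq:induction}
\sum_{k>q_j}\pi_k(G^{(j)})\leq\frac{4^{-j}r\gamma_j}{32\Lambda}.
\end{equation}
For $j=0$, this inequality is our assumption. Suppose that it holds for $j$. Since $(\ell_j+1)^2/q_j\geq4^{-j}r/32$, Lemma~\ref{lem:step} applies with $q_j,\ell_j,\gamma_j$. It yields $G^{(j+1)}$ at the required distance, and
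\[
\sum_{k>q_{j+1}}\pi_k(G^{(j+1)})\leq24\,r\gamma_j\cdot4^{-j}\sqrt{\gamma_0}\leq\frac{4^{-j}r\gamma_j}{2^{11}\Lambda}=\frac{4^{-j-1}r\gamma_{j+1}}{32\Lambda}.
\]
This completes the induction. By \eqref{eq:induction} and Theorem~\ref{thm:twosided}, $E_{2r}(G^{(j)})$ tends to zero. The triangle inequality now gives
\begin{equation}\label{eq:strict}
E_{2r}(G^{(0)})\leq2\sum_{j\geq0}\gamma_j\leq69\Lambda\mu<\delta:=cm^2\mu.
\end{equation}

Now let $(A,B,C,D)$ be a minimal realization of the given $G$. For $0<\eps\leq1$, the realization $(A-\eps I,B,C,D+\eps I)$ is minimal, and its transfer function $G(s+\eps)+\eps I$ is strictly passive. The perturbation adds $2\eps\dg(X,I)$ to the matrix in \eqref{eq:lmi}, so the set of storage matrices increases with $\eps\geq0$. By \eqref{eq:minimax}, the characteristic values are at most those of $G$, and \eqref{eq:strict} applies. Theorem~\ref{thm:char} provides storage matrices $X_1^\eps,X_2^\eps$ of the perturbed realization such that $X_1^\eps-\tanh^2(\delta)X_2^\eps$ is positive semi-definite and of rank at most $2r$. They all belong to the compact set of storage matrices for $\eps=1$. A limit point for $\eps\to0$ is a pair of storage matrices of $(A,B,C,D)$ with the same two properties. A second application of Theorem~\ref{thm:char} gives $E_{2r}(G)\leq\delta$.
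\end{proof}

Hence the extremal solutions determine every algebraic rate of passive approximation with exponent greater than one.

\begin{corollary}\label{cor:rate}
Let $G$ be passive, $\alpha>1$, $a>0$ and $r_0\geq1$. If $\rho_k\leq ak^{-\alpha}$ for all $k>r_0$, then $E_r(G)\leq a'r^{-\alpha}$ for all $r\geq r_0$, where $a'$ depends only on $a,\alpha,r_0,m$. Conversely, $E_r(G)\leq ar^{-\alpha}$ implies $\rho_{r+1}\leq ar^{-\alpha}$.
\end{corollary}
\begin{proof}
For $q\geq r_0$ we have $\frac1q\sum_{k>q}\rho_k\leq aq^{-\alpha}/(\alpha-1)$. So Theorem~\ref{thm:mean} applies with $q=\lfloor r/2\rfloor$ in place of $r$, once $r$ exceeds a number that depends only on $a,\alpha,r_0,m$. The remaining values of $r$ and the converse are covered by Theorem~\ref{thm:twosided}.
\end{proof}

\section{Examples}\label{sec:examples}
Let $1>\pi_1>\dots>\pi_n>0$ be prescribed, $\rho_k=\artanh\pi_k$ and $\Pi=\dg(\pi_1,\dots,\pi_n)$. For $t>1$, put $b=(t,t^2,\dots,t^n)^T$ and $h=(I-\Pi)b$, and let $G^t$ be realized by
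\begin{equation}\label{eq:example}
A=-\Bigl[\frac{h_jh_k}{\pi_j+\pi_k}\Bigr]_{j,k=1}^n,\qquad B=C^T=b,\qquad D=\tfrac12.
\end{equation}
The Cauchy matrix $[1/(\pi_j+\pi_k)]$ is positive definite, so $A$ is negative definite. Thus $G^t$ is the impedance of an RC circuit.

\begin{theorem}\label{thm:sharp}
The function $G^t$ is passive with characteristic values $\pi_1,\dots,\pi_n$. For $0\leq r<n$,
\[
d\bigl(G^t,(G^t)_r\bigr)=2\sum_{k>r}\rho_k,\qquad\liminf_{t\to\infty}E_r(G^t)\geq\frac1{r+1}\sum_{k>r}\rho_k.
\]
\end{theorem}
\begin{proof}
For $X=\Pi$, the matrix in \eqref{eq:lmi} is $[\,h^T\ 1\,]^T[\,h^T\ 1\,]$. The matrix
\[
A_0=A-bh^T=-\Bigl[\frac{b_jb_k}{\pi_j+\pi_k}\Bigr]_{j,k=1}^n(I-\Pi^2)
\]
is similar to a negative definite one. It satisfies $A_0Y+YA_0^T=-bb^T$ with $Y=\Pi(I-\Pi^2)^{-1}>0$. So $(A_0,b)$ and $(A,b)$ are controllable, and \eqref{eq:example} is minimal by symmetry. Along square integrable trajectories,
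\[
-2\RE\int_0^\infty u^*y\,dt=x_0^*\Pi x_0-\int_0^\infty|h^Tx+u|^2dt,
\]
and the stabilizing feedback $u=-h^Tx$ annihilates the last integral. By \eqref{eq:willems}, $X_-=\Pi$. The realization is its own dual, so $X_+=\Pi^{-1}$ and \eqref{eq:example} is balanced.

Evaluating \eqref{eq:lmi} with $X=\Pi$ at $(-A^{-1}b,1)$ gives
\begin{equation}\label{eq:dc}
2G^t(0)=(1-h^TA^{-1}b)^2=\Bigl(\frac{\det A_0}{\det A}\Bigr)^2=\prod_{k=1}^n\Bigl(\frac{1+\pi_k}{1-\pi_k}\Bigr)^2=\exp\Bigl(4\sum_{k=1}^n\rho_k\Bigr).
\end{equation}
The same computation applies to the system formed by any subset of the states. For scalars with positive real parts, \eqref{eq:sinh} implies
\begin{equation}\label{eq:scalar}
d(z_1,z_2)\geq\tfrac12\bigl|\log|z_1|-\log|z_2|\bigr|.
\end{equation}
Hence the error of balanced truncation at $\omega=0$ is at least $2\sum_{k>r}\rho_k$. Theorem~\ref{thm:bt} gives equality.

For the second assertion, write
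\[
G^t(s)=\tfrac12+\mathbf 1^T\bigl(s\dg(t^{-2},\dots,t^{-2n})+\Omega\bigr)^{-1}\mathbf 1,\qquad\Omega=\Bigl[\frac{(1-\pi_j)(1-\pi_k)}{\pi_j+\pi_k}\Bigr]_{j,k=1}^n,
\]
where $\mathbf 1=(1,\dots,1)^T$. Let $s=t^\alpha$ with $2j<\alpha<2j+2$ and $0\leq j\leq n$. As $t\to\infty$, the first $j$ of the numbers $st^{-2k}$ tend to infinity and the others tend to zero. By \eqref{eq:dc} for the last $n-j$ states,
\begin{equation}\label{eq:stairs}
\log\bigl(2G^t(t^\alpha)\bigr)\longrightarrow4\sum_{k>j}\rho_k.
\end{equation}
This limit is a step function of $\alpha$ that drops by $4\rho_k$ at $\alpha=2k$.

Suppose that $\wh G^t\in\cP_r$ and $d(G^t,\wh G^t)\leq\delta$ along a sequence $t\to\infty$, where $0<\delta<\infty$. By Lemma~\ref{lem:coupling} and \eqref{eq:scalar},
\begin{equation}\label{eq:close}
\bigl|\log|\wh G^t(t^\alpha)|-\log G^t(t^\alpha)\bigr|\leq2\delta.
\end{equation}
Pass to a subsequence along which the numbers of finite zeros and poles of $\wh G^t$ are constant and, for each such zero or pole $\lambda$, the quotient $\log|\lambda|/\log t$ converges in $[-\infty,\infty]$. Call these limits {\em levels}. If $[\alpha,\alpha']$ contains no level, then factoring $\wh G^t$ shows that
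\[
|\wh G^t(t^{\alpha'})/\wh G^t(t^\alpha)|=t^{N(\alpha'-\alpha)}(1+o(1)),
\]
where $N$ is the number of zeros minus the number of poles with level below $\alpha$. By \eqref{eq:stairs} and \eqref{eq:close}, $N=0$ on each subinterval of $(0,2n+2)$ that is free of levels. So every level in $(0,2n+2)$ belongs to equally many zeros and poles, and there are at most $r$ such levels.

They divide $(0,2n+2)$ into at most $r+1$ open intervals, and at most $r$ of the points $2,4,\dots,2n$ are levels. One of the intervals therefore contains points $2k$ whose values $\rho_k$ add up to some $w\geq\frac1{r+1}\sum_{k>r}\rho_k$. Choose non-integer $\alpha<\alpha'$ in this interval that enclose these points. Between $t^\alpha$ and $t^{\alpha'}$, $\log G^t$ drops by $4w+o(1)$, whereas $\log|\wh G^t|$ changes by $o(1)$. Now \eqref{eq:close} gives $w\leq\delta$.
\end{proof}

Thus no bound for $E_r(G)$ in terms of the characteristic values alone can lie below $\frac1{r+1}\sum_{k>r}\rho_k$ for these values. In this sense Theorem~\ref{thm:mean} is sharp up to its constant and the factor two in the order. For $\rho_k=k^{-\alpha}$ with $\alpha>1$ and $1\leq r\leq n/2$, the optimal error is of exact order $r^{-\alpha}$, and the error of balanced truncation is of exact order $r^{1-\alpha}$.

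The same behaviour occurs with $R=0$. Connect a capacitor in parallel, that is, consider $H^t(s)=(s+G^t(s))^{-1}$ with the minimal realization
\[
\dot x_0=-Dx_0-Cx+u,\qquad\dot x=Bx_0+Ax,\qquad y=x_0.
\]
By \eqref{eq:lmi}, its storage matrices are exactly the matrices $\dg(1,X)$, where $X$ is a storage matrix of \eqref{eq:example}. Its characteristic values are therefore $1,\pi_1,\dots,\pi_n$, and its balanced truncation with $r+1$ states is $(s+(G^t)_r(s))^{-1}$. Inversion and addition of $i\omega$ preserve $d$, so the truncation error is again $2\sum_{k>r}\artanh\pi_k$. If $\wh H\in\cP_{r+1}$ has finite distance from $H^t$, then $1/\wh H(s)-s$ is analytic in $\C^+$, and by Lemma~\ref{lem:metric} it is bounded and accretive on the imaginary axis. It thus belongs to $\cP_r$. Hence $E_{r+1}(H^t)=E_r(G^t)$.

\section{Conclusion and open issues}\label{sec:conc}
In the hyperbolic metric, the extremal solutions of the Lur'e equations play the role for passive model reduction that the Gramians play for reduction in the $\mathcal H_\infty$ norm. They give a lower bound for every passive reduced model, upper bounds for explicit ones, and the exact order of the optimal error under algebraic decay with exponent greater than one. The singular case needs no separate treatment. The characteristic values equal to one count the states that every model at finite distance has to keep.

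Several questions remain. We do not know whether Theorem~\ref{thm:mean} holds without the smallness assumption. Its constants have not been optimized, and the number of ports enters only through Lemma~\ref{lem:linear}. The iteration of Section~\ref{sec:iter} is an existence proof and not yet a numerical method, and we have not studied formula \eqref{eq:Mhat} in floating point arithmetic. It would be useful to reach the bound \eqref{eq:intro2} by an algorithm that works with low-rank factors of $X_-$ and $X_+^{-1}$.

\begin{thebibliography}{10}

\bibitem{AV73}
{\sc B.D.O. Anderson and S.~Vongpanitlerd}, {\em Network Analysis and Synthesis}, Prentice Hall, Englewood Cliffs, NJ, 1973.

\bibitem{BMS21}
{\sc T.~Breiten, R.~Morandin, and P.~Schulze}, {\em Error bounds for port-Hamiltonian model and controller reduction based on system balancing}, arXiv:2012.15266.

\bibitem{BU21}
{\sc T.~Breiten and B.~Unger}, {\em Passivity preserving model reduction via spectral factorization}, arXiv:2103.13194.

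\bibitem{Can01}
{\sc M.~Cantoni}, {\em On model reduction in the $\nu$-gap metric}, in Proc. 40th IEEE Conference on Decision and Control, 2001.

\bibitem{DP84}
{\sc U.B. Desai and D.~Pal}, {\em A transformation approach to stochastic model reduction}, IEEE Trans. Automat. Control, 29 (1984), pp.~1097--1100.

\bibitem{DRV20}
{\sc I.~Dorschky, T.~Reis, and M.~Voigt}, {\em Balanced truncation model reduction for symmetric second order systems -- a passivity-based approach}, arXiv:2006.09170.

\bibitem{Enn84}
{\sc D.F. Enns}, {\em Model reduction with balanced realizations: an error bound and a frequency weighted generalization}, in Proc. 23rd IEEE Conference on Decision and Control, 1984, pp.~127--132.

\bibitem{Glo84}
{\sc K.~Glover}, {\em All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds}, Internat. J. Control, 39 (1984), pp.~1115--1193.

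\bibitem{Glo86}
{\sc K.~Glover}, {\em Multiplicative approximation of linear multivariable systems with $L_\infty$ error bounds}, in Proc. American Control Conference, 1986.

\bibitem{Gre88}
{\sc M.~Green}, {\em A relative error bound for balanced stochastic truncation}, IEEE Trans. Automat. Control, 33 (1988), pp.~961--965.

\bibitem{GO13}
{\sc C.~Guiver and M.R. Opmeer}, {\em Error bounds in the gap metric for dissipative balanced approximations}, Linear Algebra Appl., 439 (2013), pp.~3659--3698.

\bibitem{Hel82}
{\sc J.W. Helton}, {\em Non-Euclidean functional analysis and electronics}, Bull. Amer. Math. Soc. (N.S.), 7 (1982), pp.~1--64.

\bibitem{JH85}
{\sc E.A. Jonckheere and J.W. Helton}, {\em Power spectrum reduction by optimal Hankel norm approximation of the phase of the outer spectral factor}, IEEE Trans. Automat. Control, 30 (1985), pp.~1192--1201.

\bibitem{KB93}
{\sc D.~Kavrano\u{g}lu and M.~Bettayeb}, {\em Characterization of the solution to the optimal $H_\infty$ model reduction problem}, Systems Control Lett., 20 (1993), pp.~99--107.

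\bibitem{OJ88}
{\sc P.C. Opdenacker and E.A. Jonckheere}, {\em A contraction mapping preserving balanced reduction scheme and its infinity norm error bounds}, IEEE Trans. Circuits Syst., 35 (1988), pp.~184--189.

\bibitem{Pek88}
{\sc A.A. Pekarskii}, {\em Tchebycheff rational approximation in the disk, on the circle, and on a closed interval}, Math. USSR-Sb., 61 (1988), pp.~87--102.

\bibitem{Pel03}
{\sc V.V. Peller}, {\em Hankel Operators and Their Applications}, Springer, New York, 2003.

\bibitem{PDS03}
{\sc J.R. Phillips, L.~Daniel, and L.M. Silveira}, {\em Guaranteed passive balancing transformations for model order reduction}, IEEE Trans. Computer-Aided Design Integr. Circuits Syst., 22 (2003), pp.~1027--1041.

\bibitem{PR11}
{\sc F.~Poloni and T.~Reis}, {\em The SDA method for numerical solution of Lur'e equations}, arXiv:1101.1231, 2011.

\bibitem{Rei11}
{\sc T.~Reis}, {\em Lur'e equations and even matrix pencils}, Linear Algebra Appl., 434 (2011), pp.~152--173.

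\bibitem{RS10}
{\sc T.~Reis and T.~Stykel}, {\em Positive real and bounded real balancing for model reduction of descriptor systems}, Internat. J. Control, 83 (2010), pp.~74--88.

\bibitem{SR04}
{\sc H.~Sandberg and A.~Rantzer}, {\em Balanced truncation of linear time-varying systems}, IEEE Trans. Automat. Control, 49 (2004), pp.~217--229.

\bibitem{Vin01}
{\sc G.~Vinnicombe}, {\em Uncertainty and Feedback: $H_\infty$ Loop-Shaping and the $\nu$-Gap Metric}, Imperial College Press, London, 2001.

\bibitem{WS92}
{\sc W.~Wang and M.G. Safonov}, {\em Multiplicative-error bound for balanced stochastic truncation model reduction}, IEEE Trans. Automat. Control, 37 (1992), pp.~1265--1267.

\bibitem{Wil72}
{\sc J.C. Willems}, {\em Dissipative dynamical systems. II: Linear systems with quadratic supply rates}, Arch. Ration. Mech. Anal., 45 (1972), pp.~352--393.

\bibitem{You61}
{\sc D.C. Youla}, {\em On the factorization of rational matrices}, IRE Trans. Inform. Theory, 7 (1961), pp.~172--189.

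\end{thebibliography}
\end{document}
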